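# Retention of Many Groups under Repeated Fair Decisions: a Sharp Bound on the Persistence of Disparity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model retrained on its own users favors the groups that stay, and the groups it favors stay longer. Zhang, Khalili, Tekin and Liu proved that this loop makes representation disparity grow monotonically, for two groups and a special initial state. We treat any number of groups, any fixed fairness constraint and general group-specific retention functions. From the same initial state, disparity in retention never falls below $1/\kappa$ times its initial value, where $\kappa$ is the ratio of the largest to the smallest departure rate. Disparity in representation stays above an explicit increasing sequence. The constant $1/\kappa$ is optimal, and monotone growth is false with three groups. We also prove convergence from every initial state. For two groups we remove the initial conditions: unless both groups start out shrinking, representation changes direction at most once.

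## 1 Introduction

A deployed model helps determine who will appear in its next training set. Consider a translation service that works poorly in one language. Speakers of that language leave, their weight in the training objective drops, and the next model has less reason to serve them. A fairness constraint need not stop this, since the quantity it equalizes may differ from the one that makes users leave.

Zhang et al. [1] made this precise for two groups. Their main theorem assumes a monotonicity condition, an initial population proportional to the arrival rates, and growth of both groups in the first step. It concludes that the better retained group gains share at every step while the retention gap widens. Their argument depends on representation being a single ratio. In practice there are many groups, and a decision can help one disadvantaged group at the expense of another.

In this paper we ask what remains true for $K$ groups, and obtain four results.

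1. Retraining cannot remove an initial disparity. We give lower bounds that hold at every time, with constants independent of $K$ (Theorem 1).
2. The system approaches equilibrium from any initial state, without convexity or weak feedback (Theorem 2).
3. The bound on retention disparity is optimal. With three groups the ranking can reverse, and representation can follow any simple smooth arc (Theorem 3).
4. For two groups, we determine how often representation can change direction from an arbitrary initial state. This contains the main theorem of [1] (Theorem 4).

Apart from [1], the closest studies are [2, 3, 4, 5]. Hashimoto et al. [2] introduced these dynamics for $K$ groups and gave a local condition for a fixed point to be unstable. Dean et al. [3] and Saig and Rosenfeld [4] use potential functions for related dynamics without exogenous arrivals. Jin et al. [5] exhibit polarization by example. To our knowledge, no general lower bound on disparity along trajectories with arrivals was known for $K\ge3$. Appendix B gives a fuller comparison.

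Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. Notation and proofs are in the appendices.

## 2 Problem Formulation

There are $K\ge2$ groups. At time $t$, group $k$ has $N_k(t)>0$ expected users and population share $\alpha_k(t)$. A decision $\theta$, which may be group-specific, gives group $k$ the loss $O_k(\theta)$. Let
$$\mathcal L=\{(O_1(\theta),\dots,O_K(\theta)):\theta\text{ satisfies the fairness constraint}\}.$$
As in [1], the decision maker solves a one-shot problem and the users respond:
$$\ell(t)\in\arg\min_{\ell\in\mathcal L}\sum_k\alpha_k(t)\ell_k,\tag{1}$$
$$N_k(t+1)=\pi_k(t)N_k(t)+\beta_k.\tag{2}$$
Here $\beta_k>0$ is the arrival rate and $\pi_k(t)=h_k(\ell_k(t))$ is the retention rate. Ties in (1) are broken arbitrarily. The following assumption is in force except in Section 3.3.

**Assumption 1.** $\mathcal L$ is nonempty, compact and fixed over time. Each $h_k$ is continuous and strictly decreasing on an interval, with $0<h_k(\ell_k)<1$ for all $\ell\in\mathcal L$.

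Values of $h_k$ outside the range of feasible losses do not affect the dynamics. We choose them, in any way, so that $h_k$ is a decreasing bijection from an open interval onto $(-\infty,1)$.

Let $b_k=\beta_k/\sum_j\beta_j$ and write $\mathbb E[v]=\sum_kb_kv_k$. Operations on vectors are coordinatewise. We measure *representation disparity* by $\|\alpha(t)-b\|_{TV}=\frac12\sum_k|\alpha_k(t)-b_k|$.

For a loss vector $\ell$, let $p(\ell)$ be the common retention rate that has the same average loss:
$$\mathbb E[h_k^{-1}(p(\ell))]=\mathbb E[\ell].$$
By monotonicity it is unique and lies between $\min_kh_k(\ell_k)$ and $\max_kh_k(\ell_k)$. The *retention disparity* is
$$D(\ell)=\mathbb E\int_{\ell_k}^{h_k^{-1}(p(\ell))}\big(h_k(l)-p(\ell)\big)\,dl.$$
Each oriented integral is nonnegative, so $D(\ell)=0$ exactly when all retention rates agree. For $h_k(l)=1-l$, the choice in the experiments of [1], $D$ is half the $b$-weighted variance of the retention rates.

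## 3 Analysis of Disparity among Many Groups

Let $0<\underline\pi\le\overline\pi<1$ bound all retention rates along the trajectory, and put
$$\kappa=\frac{1-\underline\pi}{1-\overline\pi},\qquad p=p(\ell(1)),\qquad\bar\ell_k=h_k^{-1}(p).$$
Let $\Omega$ be the maximum of $(\ell_j-\bar\ell_j)-(\ell_k-\bar\ell_k)$ over $j,k$ and $\ell\in\mathcal L$. If all groups have the same retention function, $\Omega$ is the largest feasible gap between two groups' losses.

**Theorem 1.** [Persistence of disparity] *Suppose $N(1)=s_1\beta$ with $0<s_1\le1/(1-p)$. Let $R_t=\mathbb E[\ell(t)-\ell(1)]$, which is nonnegative by (1). Define*
$$s_{t+1}=ps_t+1,\qquad\lambda_1=0,\qquad\lambda_{t+1}=\frac{s_t}{s_{t+1}}(1+\underline\pi\lambda_t).$$
*Then $\lambda_t$ increases strictly to $1/(1-\underline\pi)$, and for every $t\ge1$:*

*(a)* $\;D(\ell(t))\ \ge\ \dfrac1\kappa D(\ell(1))+(1-\overline\pi)R_t$;

*(b)* $\;\Omega\,\|\alpha(t)-b\|_{TV}\ \ge\ \dfrac{\lambda_t}{\kappa}D(\ell(1))+R_t$.

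The bound on $s_1$ holds whenever no group shrinks in the first step, because $p\ge\min_k\pi_k(1)$. So the initial conditions of [1] imply ours.

For example, let $h_k(l)=1-l$ and let departure rates stay between 4% and 5%. Then at least 80% of the initial variance in retention is present at all later times, however many groups there are. The term $R_t$ shows that any increase in the loss of arriving users raises both bounds.

Part (b) also says which fairness criteria sustain representation. We can have $\alpha(t)\to b$, even along a subsequence, only if the first decision equalizes retention. Conversely, if it does and ties are broken as a function of $\alpha(t)$, then $\alpha(t)=b$ for all $t$.

### 3.1 Convergence of the participation dynamics

Call $(N,\ell)$ an *equilibrium* if $N_k=\beta_k/(1-h_k(\ell_k))$ for all $k$ and $\ell$ solves (1) for the population $N$.

**Theorem 2.** [Convergence from any initial state] *For every $N(1)$, each limit point of the bounded sequence $(N(t),\ell(t))$ is an equilibrium. Suppose in addition that $\mathcal L$ is subanalytic (for instance finite or semialgebraic), and that each $h_k$ is real analytic with $h_k'<0$ on an open interval containing the feasible losses of group $k$. Then the whole sequence converges.*

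In particular $\beta_k/N_k(t)-(1-\pi_k(t))\to0$. For $h_k(l)=1-l$, Theorem 1(a) therefore gives
$$\liminf_{t\to\infty}\operatorname{Var}_b\big(\beta/N(t)\big)\ge\kappa^{-1}\operatorname{Var}_b(\ell(1)).$$
If the first decision were kept forever, the variance on the left would tend to $\operatorname{Var}_b(\ell(1))$. Retraining can thus improve this measure of long-run representation by at most the factor $\kappa$.

### 3.2 Impact of a third group

For two groups, [1] obtains monotone growth and loses no factor. Both features disappear with a third group.

**Theorem 3.** [Optimality, and failure of monotonicity] *In (a) and (b), let $K=3$ and $N(1)=\beta=(1,1,1)$, so that all groups grow in the first step.*

*(a) Given $0<\underline\pi<\overline\pi<1$ and $\delta>0$, there is an instance with a common retention function and rates in $[\underline\pi,\overline\pi]$ such that*
$$0<\lim_tD(\ell(t))\le(\kappa^{-1}+\delta)D(\ell(1)).$$
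*In this instance, the group with the strictly lowest retention at time 1 has the strictly highest retention and share in the limit.*

*(b) Let $h_k(l)=1-l$. Let $\mathcal I$ be any continuous function on $(0,1)^3$ that, within the triangle $\ell_1+\ell_2+\ell_3=1$, increases strictly along each ray from the center. Then some instance has $\lim_t\mathcal I(\ell(t))<\mathcal I(\ell(1))$.*

*(c) Let $h_k(l)=1-l$, with $K$ and $\beta$ arbitrary. Let $a$ be an injective $C^1$ map from $[0,1]$ to the open simplex with $a(0)=b$, and let $\delta>0$. There are an instance satisfying the hypotheses of Theorem 1 and numbers $\theta_t\in[0,1]$ such that $\theta_1<\delta$, $\theta_t\to1$, and*
$$|\theta_{t+1}-\theta_t|<\delta,\qquad\|\alpha(t)-a(\theta_t)\|_{TV}<\delta\qquad\text{for all }t.$$

By (a), the constant in Theorem 1(a) is optimal for every pair $\underline\pi<\overline\pi$. By (b), changing the index of disparity cannot make the constant equal to 1.

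Part (c) explains why two groups are special. An injective path in an interval is monotone, whereas one in a triangle can move far from $b$ and return close to it. This agrees with Theorem 1 because the initial disparity in (c) is small.

### 3.3 Two groups with an arbitrary initial state

Now let $K=2$ and let the rates in (2) be any sequences in $[0,1]$. As in the main theorem of [1], objectives and distributions may vary with time. Put $\rho(t)=N_1(t)/N_2(t)$ and $g_k(t)=N_k(t+1)/N_k(t)$.

**Weak Monotonicity Condition.** If $\rho(t+1)\ge\rho(t)$, then $\pi_1(t+1)\ge\pi_1(t)$ and $\pi_2(t+1)\le\pi_2(t)$. The same holds with the groups exchanged.

This is the condition of [1] with weak inequalities. Under (1), it holds whenever ties are broken as a function of $\alpha(t)$.

**Theorem 4.** [At most one reversal] *Under the weak monotonicity condition, the following hold from any initial state.*

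*(a) Each $N_k(t)$ is eventually monotone. Hence $\rho(t)$ converges if the rates are bounded away from 1.*

*(b) If $g_1>\max(1,g_2)$ and $\pi_1>\pi_2$ at some time, then from that time on $\rho$ increases strictly, $\pi_1$ does not decrease, and $\pi_2$ does not increase.*

*(c) Unless both groups shrink in the first step, $\rho$ changes direction at most once. One change can occur. If both groups shrink, infinitely many can occur.*

The hypotheses of [1, Theorem 1], with $\pi_1(1)>\pi_2(1)$, give the premise of (b) at $t=1$. The proof of (b) uses the condition only at steps where $\rho$ changes strictly. It therefore also applies under the strict condition of [1] and recovers their conclusion.

### 3.4 Decisions that reshape feature distributions

Suppose users leave according to the loss of their own group and label, as simulated in the appendix of [1]. The label mix of each group, and hence its feature distribution, then changes over time.

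Treat each group–label pair as a group. The constraints of equal thresholds and equal opportunity involve only the class-conditional distributions, so $\mathcal L$ is fixed. Theorems 1 and 2 then apply to these four groups, with no requirement that reshaping be slow, such as the one in [1, Theorem 5]. Statistical parity depends on the label mix, so this reduction does not cover it.

## 4 Conclusion

Monotone exacerbation is a property of two groups. With more groups, retraining can move disparity from one group to another, but it preserves a fraction $1/\kappa$ of it, and this fraction is optimal. We do not claim that the constant in Theorem 1(b) is optimal, and we have not determined the best constant in Theorem 1(a) for a prescribed retention function. For $K\ge3$, constraints that depend on the current population remain open.

# Appendix

## A Notation table

| Notation | Description |
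|---|---|
| $n_k(t)=N_k(t)/\beta_k$ | normalized size, so that $n(t+1)=\pi(t)n(t)+1$ and $\ell(t)$ minimizes $\mathbb E[n(t)\ell]$ |
| $\tau_k(l)=1/(1-h_k(l))$ | stationary value of $n_k$ at loss $l$ |
| $W(\ell)=\mathbb E\int^{\ell_k}\tau_k(l)\,dl$ | a strictly concave $C^1$ function, equal to $\mathbb E[\log\ell]$ when $h_k(l)=1-l$ |
| $u(t)=\bar\ell-\ell(t)$ | advantage relative to equal retention, with $\mathbb E[u(t)]=-R_t$ |
| $\mu$, $D_t$ | abbreviations for $\underline\pi$ and $D(\ell(t))$ |
| $z_+$, $\mathbf 1$ | $\max(z,0)$ and the all-ones vector |

## B Related Work

The standard convergence theorems for retraining require strong convexity and a weak effect of the model on the data [6, 7]. Hardt [8] allows strong effects when the retraining map is affine. The works [2, 5, 9] design training procedures that protect participation. Our subject is the unmodified rule (1).

Dean et al. [3] show that total risk is a potential when populations of fixed size divide themselves among learners. Saig and Rosenfeld [4] show that optimal accuracy is a convex potential for continuous-time selection dynamics. Their stable states contain a single group when the groups have distinct optimal classifiers, and for $K>2$ they require affine retention. With constant arrivals every group survives, so the question becomes how much disparity persists.

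Theorem 2 borrows the use of a potential from [3, 4] and adds a term for arrivals. Its descent step is of the kind used for damped difference-of-convex algorithms (see [10]), and its finite-length argument is standard [12]. Theorem 4(a) follows the idea behind eventual monotonicity of planar competitive maps [13]. For a common retention function, $D$ is a Bregman information [14]. For $h_k(l)=1-l$ and $T=1$, inequality (6) below is the Cartwright–Field inequality [15].

## C Proof of Theorem 1

We compare each group with a reference group that is always retained at rate $p$, whose size is $s_t$. Since $s_1\le1/(1-p)$, the sequence $s_t$ is nondecreasing with limit $1/(1-p)$. Put
$$x_t=1/s_t,\qquad\gamma_t=s_{t+1}/s_t=p+x_t,\qquad y(t)=n(t)/s_t,\qquad r(t)=\pi(t)y(t).$$
Then $x_t$ is nonincreasing, $x_t\ge1-p$, $\gamma_t\ge1$, and
$$y(1)=\mathbf 1,\qquad\gamma_ty(t+1)=r(t)+x_t.$$
Since $1/\gamma_t$ is nondecreasing with limit 1, induction gives $\lambda_t<\lambda_{t+1}\le1/(1-\mu)$. The limit solves $\lambda=1+\mu\lambda$, as claimed.

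The proof rests on a lemma about the times at which one group's retention rate crosses one level. Fix a group, write $\pi_t,y_t,r_t$ for its coordinates, and fix $\zeta\in(0,1)$. Define
$$\chi_t=\mathbb 1(\pi_t>\zeta)-\mathbb 1(p>\zeta),\qquad c_t=\frac{\zeta x_t}{\gamma_t-\zeta},\qquad P_t(z)=\begin{cases}(z-c_t)_+,&\zeta\ge p,\\(c_t-z)_+,&\zeta<p,\end{cases}$$
and set $Q_t=P_t(r_t)\ge0$ and $A_t=r_t\chi_t-Q_t$.

**Lemma 1.** *For all $t\ge1$:*

*(i)* $A_1\ge\zeta\chi_1$;

*(ii)* $A_{t+1}\ge\zeta\,(y_{t+1}\chi_{t+1}-Q_t/\gamma_t)\ge A_t+r_t(\chi_{t+1}-\chi_t)$;

*(iii)* $A_t\le c_\infty\chi_t$, *where* $c_\infty=\zeta(1-p)/(1-\zeta)$.

*Proof.* We have $c_t=\zeta/(1-(\zeta-p)s_t)$. There are two cases.

- If $\zeta\ge p$, then $\chi_t\in\{0,1\}$ and $\zeta\le c_t\le c_{t+1}\le c_\infty$.
- If $\zeta<p$, then $\chi_t\in\{-1,0\}$ and $\zeta\ge c_t\ge c_{t+1}\ge c_\infty$.

In both cases $P_{t+1}\le P_t$, $P_1(\zeta)=0$, and $c_t\chi_t\le c_\infty\chi_t$. In both cases we also have, for any times $i,t$,
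$$H_{i,t}(z):=z\chi_i-P_t(z)=c_t\chi_i-\begin{cases}(c_t-z)_+,&\pi_i>\zeta,\\(z-c_t)_+,&\pi_i\le\zeta.\end{cases}$$
Thus $H_{i,t}$ is concave and attains its maximum $c_t\chi_i$ at $c_t$. Since $A_t=H_{t,t}(r_t)$, this proves (iii).

The function $H_{i,t}$ is nondecreasing if $\pi_i>\zeta$ and nonincreasing otherwise. As $r_i=\pi_iy_i$, it follows that
$$H_{i,t}(r_i)\ge H_{i,t}(\zeta y_i).$$
Taking $i=t=1$ gives (i).

Finally, $\gamma_tc_t=\zeta(c_t+x_t)$, so $\zeta y_{t+1}-c_t=(\zeta/\gamma_t)(r_t-c_t)$. Hence $\zeta y_{t+1}$ lies between $r_t$ and $c_t$, and $P_t(\zeta y_{t+1})=\zeta Q_t/\gamma_t$. Therefore
$$A_{t+1}\ge H_{t+1,t}(r_{t+1})\ge H_{t+1,t}(\zeta y_{t+1})\ge H_{t+1,t}(r_t).$$
The last two expressions are those in (ii). ∎

**Step 1: integrating over levels.** For a quantity $Z=Z_k(\zeta)$ depending on the group and the level, define
$$\langle Z\rangle=\sum_kb_k\int_{h_k^{-1}(\overline\pi)}^{h_k^{-1}(\mu)}Z_k(h_k(l))\,dl.$$
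Only levels $\zeta\in[\mu,\overline\pi]$ occur. At $\zeta=h_k(l)$ we have $\chi_t=\mathbb 1(l>\ell_k(t))-\mathbb 1(l>\bar\ell_k)$. Both $\ell_k(t)$ and $\bar\ell_k$ lie in the range of integration, so for continuous $f$,
$$\langle f(\zeta)\chi_t\rangle=\mathbb E\int_{\ell_k(t)}^{\bar\ell_k}f(h_k(l))\,dl.\tag{3}$$
Likewise $\langle v\chi_t\rangle=\mathbb E[v\,u(t)]$ for any vector $v$ that does not depend on the level.

**Step 2: using optimality.** Optimality at times $t+1$ and $t$ gives
$$\mathbb E[n(t+1)(u(t+1)-u(t))]\ \ge\ 0\ \ge\ \mathbb E[n(t)(u(t+1)-u(t))].\tag{4}$$
Subtract $\mu$ times the right side from the left side and divide by $s_t$. This yields
$$x_t(R_{t+1}-R_t)\le\big\langle(1-\mu/\pi_t)\,r_t(\chi_{t+1}-\chi_t)\big\rangle.$$
If $\chi_{t+1}>\chi_t$ then $\pi_t\le\zeta$, and if $\chi_{t+1}<\chi_t$ then $\pi_t>\zeta$. So replacing $\mu/\pi_t$ by $\mu/\zeta$ can only increase the right side. Since $1-\mu/\zeta\ge0$, Lemma 1(ii) gives
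$$x_t(R_{t+1}-R_t)\le\langle(1-\mu/\zeta)(A_{t+1}-A_t)\rangle.$$
The left side is at least $x_{t+1}R_{t+1}-x_tR_t$, because $R_{t+1}\ge0$. Sum over $1\le t<T$. We have $R_1=0$, and by Lemma 1(i) and (3),
$$\langle(1-\mu/\zeta)A_1\rangle\ge\langle(\zeta-\mu)\chi_1\rangle=D_1+(p-\mu)\mathbb E[u(1)]=D_1.$$
Hence, for every $T\ge1$,
$$D_1+x_TR_T\le\langle(1-\mu/\zeta)A_T\rangle.\tag{5}$$

**Step 3: part (a).** By Lemma 1(iii), the identity $\frac{\zeta-\mu}{1-\zeta}=\frac{1-\mu}{1-\zeta}-1$ and (3), the right side of (5) is at most
$$(1-p)\Big\langle\frac{\zeta-\mu}{1-\zeta}\chi_T\Big\rangle=(1-p)(1-\mu)\big(W(\bar\ell)-W(\ell(T))\big)+(1-p)R_T.$$
Since $x_T\ge1-p$ and $R_T\ge0$,
$$W(\bar\ell)-W(\ell(T))\ge\frac{D_1}{(1-p)(1-\mu)}.\tag{6}$$

Let $q=p(\ell(T))$ and $\hat\ell_k=h_k^{-1}(q)$. Then $\mathbb E[\hat\ell]=\mathbb E[\ell(T)]=\mathbb E[\bar\ell]+R_T$, so $q\le p$ and $\hat\ell\ge\bar\ell$. Using $\frac{1-q}{1-h}=1+\frac{h-q}{1-h}$, we get
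$$(1-q)\big(W(\hat\ell)-W(\ell(T))\big)=\mathbb E\int_{\ell_k(T)}^{\hat\ell_k}\frac{h_k(l)-q}{1-h_k(l)}\,dl\le\frac{D_T}{1-\overline\pi},$$
$$(1-q)\big(W(\hat\ell)-W(\bar\ell)\big)=\mathbb E\int_{\bar\ell_k}^{\hat\ell_k}\frac{1-q}{1-h_k(l)}\,dl\ge R_T.$$
In the first line, $h_k(l)-q$ has the sign of the orientation and $h_k(l)\le\overline\pi$. In the second, $h_k(l)\ge q$. Subtracting, and using (6) with $1-q\ge1-p$, gives
$$\frac{D_T}{1-\overline\pi}\ge\frac{D_1}{1-\mu}+R_T.$$
This is (a).

**Step 4: part (b).** Let $B_0=0$, and for $t\ge1$ let $B_t=\mathbb E[y(t+1)u(t)]-\langle Q_t\rangle/\gamma_t$. By (5),
$$\gamma_tB_t=\langle A_t\rangle-x_tR_t\ge D_1+\mu\langle A_t/\zeta\rangle.$$
Lemma 1(i) gives $\langle A_1/\zeta\rangle\ge\langle\chi_1\rangle=0$. Lemma 1(ii) and (4) give
$$\langle A_{t+1}/\zeta\rangle\ge\mathbb E[y(t+1)u(t+1)]-\langle Q_t\rangle/\gamma_t\ge B_t.$$
So $\gamma_tB_t\ge D_1+\mu B_{t-1}$, and by induction $B_t\ge\lambda_{t+1}D_1$. Using (4) again and $Q_t\ge0$, we obtain $\mathbb E[y(t)u(t)]\ge\lambda_tD_1$ for all $t$.

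Let $\kappa'=(1-p)/(1-\overline\pi)\in[1,\kappa]$. Then
$$\kappa'(\overline\pi-p)=(1-p)(\kappa'-1)\le x_t(\kappa'-1),$$
so $\overline\pi\kappa'+x_t\le\gamma_t\kappa'$. By induction, $y_k(t)\le\kappa'$. Since $\alpha_k(t)=b_ky_k(t)/\mathbb E[y(t)]$,
$$\sum_k(\alpha_k(t)-b_k)u_k(t)\ge\lambda_tD_1/\kappa+R_t.$$
The coordinates of $u(t)$ differ by at most $\Omega$, so the left side is at most $\Omega\|\alpha(t)-b\|_{TV}$. ∎

## D Proof of Theorem 2

For positive arguments, define
$$F_k(z)=-\int_1^zh_k^{-1}(1-1/v)\,dv,\qquad\Phi(n)=\min_{\ell\in\mathcal L}\mathbb E[n\ell]+\mathbb E[F_k(n_k)].$$
For fixed $\ell$, the function $f_k(z)=z\ell_k+F_k(z)$ is strictly convex with minimizer $\tau_k(\ell_k)$. The update can be written $n_k'=\pi_kn_k+(1-\pi_k)\tau_k(\ell_k)$, so it moves toward this minimizer. Therefore
$$\Delta(n,\ell)=\mathbb E[f_k(n_k)-f_k(n_k')]$$
is continuous, nonnegative, and zero only if $n=\tau(\ell)$. Since $\ell(t)$ is optimal at time $t$ and feasible at time $t+1$,
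$$\Phi(n(t+1))\le\Phi(n(t))-\Delta(n(t),\ell(t)).\tag{7}$$
Each $n_k(t)$ lies between $\min(1,n_k(1))$ and $\max(n_k(1),\max_{\ell\in\mathcal L}\tau_k(\ell_k))$. Hence $\Phi(n(t))$ has a finite limit $\Phi_\infty$, and $\Delta(n(t),\ell(t))\to0$. Every limit point has $n=\tau(\ell)$, and optimality passes to limits. This proves the first claim.

For the second claim we use the following result.

**[11, Theorem 11].** *Let $f$ be lower semicontinuous and definable in an o-minimal structure, and let $U$ be bounded and definable. There are $\varepsilon>0$ and a continuous, strictly increasing, definable $\psi$ on $[0,\varepsilon)$, of class $C^1$ on $(0,\varepsilon)$ and with $\psi(0)=0$, such that $\psi'(|f(z)|)\|\xi\|\ge1$ whenever $z\in U$, $0<|f(z)|<\varepsilon$, and $\xi$ is a Clarke subgradient of $f$ at $z$.*

We may take $\psi$ concave. Indeed, the definable function $\psi'$ is monotone near 0, and if it is nondecreasing there, a linear function can replace $\psi$.

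By the first claim, there is a compact box $U$ whose interior contains $n(t)$ for all large $t$, and near which each $F_k$ is analytic with $F_k''>0$. The function equal to $\Phi-\Phi_\infty$ on $U$ and $+\infty$ elsewhere is lower semicontinuous and globally subanalytic, hence definable.

The first term of $\Phi$ is concave and has the supergradient $b\,\ell(t)$ at $n(t)$. So $\xi_t=(b_kf_k'(n_k(t)))_k$, with $f_k$ taken at $\ell(t)$, is a Clarke subgradient of $\Phi$ there. Put $d_t=\|n(t+1)-n(t)\|$ and $e_t=\Phi(n(t))-\Phi_\infty$. On $U$, each $F_k''$ lies between two positive constants, and $1-\pi_k(t)$ is bounded away from 0. Thus there are $c,C>0$ such that, for large $t$,
$$e_t-e_{t+1}\ge cd_t^2,\qquad\|\xi_t\|\le Cd_t.$$
If some $e_t=0$, then $n$ is constant from that time on by (7). Otherwise, for large $t$,
$$\psi(e_t)-\psi(e_{t+1})\ge\psi'(e_t)\,cd_t^2\ge(c/C)\,d_t.$$
So $\sum_td_t<\infty$ and $n(t)$ converges. Since $\tau$ is injective, $\ell(t)$ has a single limit point and converges too. ∎

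## E Proof of Theorem 3

We first show how to steer the dynamics along a curve.

**Lemma 2.** *If $\mathcal L$ is the image of a $C^1$ curve $\Gamma$ on $[0,1]$ with $(W\circ\Gamma)'<0$, then $\ell(t)\to\Gamma(1)$ and $n(t)\to\tau(\Gamma(1))$.*

*Proof.* At an equilibrium, $N$ is a positive multiple of $\nabla W(\ell)$. If $\ell=\Gamma(\theta)$ with $\theta<1$, increasing $\theta$ slightly lowers the objective in (1). So only $\Gamma(1)$ can occur at an equilibrium, and Theorem 2 applies. ∎

**Lemma 3.** *Let $K=3$ and $N(1)=\beta=\mathbf 1$, and let the groups share one retention function. Let $S$ be the set of loss vectors with mean $m$ and retention rates in $(0,1)$. Suppose $W\to-\infty$ at the far end of every ray in $S$ from $m\mathbf 1$. Let $v,w\in S\setminus\{m\mathbf 1\}$ satisfy $W(w)<W(v)$. Then for all small $\eta>0$, some instance has $\ell(1)=v$ and $\ell(t)\to w+\eta\mathbf 1$.*

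*Proof.* On $S$, the strictly concave function $W$ is maximized at $m\mathbf 1$, and its radial derivative is negative elsewhere. The unit vectors of mean zero form a circle. Choose a smooth path $e(\theta)$ in this circle from the direction of $v-m\mathbf 1$ to that of $w-m\mathbf 1$. By the implicit function theorem, the equation
$$W(m\mathbf 1+\varrho(\theta)e(\theta))=(1-\theta)W(v)+\theta W(w)$$
defines a positive $C^1$ function $\varrho$ on $[0,1]$.

Let $\mathcal L$ be the image of $\Gamma(\theta)=(m+\eta\theta)\mathbf 1+\varrho(\theta)e(\theta)$. For small $\eta$ we have $(W\circ\Gamma)'<0$, by continuity and compactness. Since $\mathbb E[\Gamma(\theta)]=m+\eta\theta$, the first decision is $\Gamma(0)=v$. Lemma 2 gives the limit. ∎

**Part (a).** Define $\tau_0$ and $d$ by $\tau_0-d=1/(1-\underline\pi)$ and $\tau_0+d=1/(1-\overline\pi)$. For an odd positive integer $M$, define $h$ by
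$$\frac1{1-h(l)}=\tau_0-d\tanh\big((2l/3)^M\big).$$
It is strictly decreasing with values in $(\underline\pi,\overline\pi)$. Once $\mathcal L$ is chosen, it can be altered far from $\mathcal L$ to meet the convention of Section 2.

On the plane of mean zero, $W$ is even and tends to $-\infty$ along rays. Apply Lemma 3 with $v=(-1,-1,2)$ and $w=-(1+\varepsilon)v$. Group 3 starts with the largest loss and ends with the smallest. As $\varepsilon,\eta\to0$, the limiting disparity tends to $D(-v)$.

Here $p=h(0)=1-1/\tau_0$. As $M\to\infty$, $h(l)$ tends to $\overline\pi$ for $l<-3/2$, to $p$ for $|l|<3/2$, and to $\underline\pi$ for $l>3/2$. By dominated convergence,
$$D(v)\to\frac{p-\underline\pi}6=\frac d{6\tau_0(\tau_0-d)},\qquad D(-v)\to\frac{\overline\pi-p}6=\frac d{6\tau_0(\tau_0+d)}.$$
So $D(-v)/D(v)\to(\tau_0-d)/(\tau_0+d)=1/\kappa$. Take $M$ large, then $\varepsilon$ small, then $\eta$ small.

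**Part (b).** Let $v=(0.01,0.29,0.70)$ and $v'=(0.1,0.1,0.8)$. Both lie in the triangle. Their coordinate products are $0.00203$ and $0.008$, so $W(v)<W(v')$.

*Case 1: $\mathcal I(v)\le\mathcal I(v')$.* Move $v$ slightly toward the center to obtain $w$ with $\mathcal I(w)<\mathcal I(v')$ and $W(w)<W(v')$. Lemma 3, with $m=1/3$, gives a trajectory from $v'$ to $w+\eta\mathbf 1$.

*Case 2: $\mathcal I(v')<\mathcal I(v)$.* Let $\mathcal L=\{v,\,v'+\eta\mathbf 1\}$ with $0<\eta\le10^{-4}$. The first decision is $v$, so $n(2)=(1.99,1.71,1.30)$. This point lies in the set
$$\{n\in[1,10]^3:\ n_1-n_2\le0.28,\ \ n_2-n_3\ge0.41\}.$$
On this set the second decision is strictly better, because
$$n\cdot(v'+\eta\mathbf 1-v)\le0.09(n_1-n_2)-0.1(n_2-n_3)+30\eta<0.$$
That decision preserves the set, since it keeps coordinates in $[1,10]$ and gives
$$n_1'-n_2'=(0.9-\eta)(n_1-n_2),\qquad n_2'-n_3'=(0.9-\eta)(n_2-n_3)+0.7n_3.$$
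Hence $\ell(t)=v'+\eta\mathbf 1$ for all $t\ge2$.

In both cases, continuity of $\mathcal I$ gives the claim for small $\eta$.

**Part (c).** For $\varepsilon>0$, let $\mathcal L$ be the image of
$$\Gamma_k(\theta)=c\,e^{-\varepsilon\theta}\,\frac{b_k/a_k(\theta)}{\prod_j(b_j/a_j(\theta))^{b_j}}.$$
Here $c>0$ is independent of $\varepsilon$ and small enough that all coordinates are below 1. Then $W(\Gamma(\theta))=\log c-\varepsilon\theta$. Writing $\ell(t)=\Gamma(\theta_t)$, Lemma 2 gives $\theta_t\to1$.

Take $s_1=1/c$. Since $\Gamma(0)=c\mathbf 1$, we have $1-p=\mathbb E[\ell(1)]\le c$, so the hypotheses of Theorem 1 hold. Now $F_k(z)=-\log z$. With $\varphi(z)=z-1-\log z\ge0$, (7) gives
$$\mathbb E[\varphi(n(t)\ell(t))]+1+\log c-\varepsilon\theta_t=\Phi(n(t))\le\Phi(n(1))\le1+\log c.$$
Thus $\mathbb E[\varphi(n(t)\ell(t))]\le\varepsilon$, so $n_k(t)\ell_k(t)\to1$ uniformly in $t$ as $\varepsilon\to0$.

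Since $b/\ell(t)$ is proportional to $a(\theta_t)$, it follows that $\alpha(t)-a(\theta_t)\to0$ uniformly. Also $n(t)\ge1$ and $n(t+1)-n(t)=1-n(t)\ell(t)$, so $\alpha(t+1)-\alpha(t)\to0$ uniformly. Finally, $\alpha(1)=a(0)$ and $a^{-1}$ is uniformly continuous. Hence $\theta_1$ and $\sup_t|\theta_{t+1}-\theta_t|$ tend to 0. ∎

## F Proof of Theorem 4

We first check the remark preceding the theorem, by the exchange argument of [1]. Let $\ell,\ell'$ be optimal for ratios $\rho<\rho'$. Adding the two optimality inequalities gives $(\rho'-\rho)(\ell_1'-\ell_1)\le0$. So $\ell_1'\le\ell_1$, and optimality of $\ell$ then gives $\ell_2'\ge\ell_2$.

From now on, primes denote time $t+1$, and $\phi_k=1-1/g_k$. Subtracting consecutive instances of (2) and dividing by $N_k(t+1)$ gives
$$g_k'-1=\pi_k\phi_k+(\pi_k'-\pi_k).\tag{8}$$
Note that $\rho'\ge\rho$ exactly when $g_1\ge g_2$. In that case the condition and (8) give
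$$g_1'-1\ge\pi_1\phi_1,\qquad g_2'-1\le\pi_2\phi_2.\tag{9}$$
Consequently the sets
$$S_1=\{g_1\ge1\ge g_2\},\qquad V_1=\{g_1\ge\max(1,g_2),\ \pi_1\ge\pi_2\}$$
are invariant. For $V_1$ this uses $\pi_1\phi_1\ge\max(0,\pi_2\phi_2)$. The sets $S_2,V_2$ obtained by exchanging the groups are also invariant. Invariance of $V_1\cap V_2$ is the equality case of [1, Theorem 1].

**Part (a).** If both $g_k>1$, then by (9) and symmetry some $g_k'\ge1$. So either both $g_k'>1$, or the system enters $S_1\cup S_2$. Similarly, if both $g_k<1$, then either both $g_k'<1$ or the system enters $S_1\cup S_2$. Each $N_k$ is therefore eventually monotone. If the rates are bounded away from 1, then $N_k$ is bounded above and $N_k(t)\ge\beta_k$ for $t\ge2$, so $\rho$ converges.

**Part (b).** The premise gives $\pi_1\phi_1>\max(0,\pi_2\phi_2)$. By (9) and the condition, the premise holds again at the next time. Induction completes the proof.

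**Part (c).** Suppose the groups do not both shrink in the first step. By the proof of (a), they never shrink together. By symmetry, it suffices to show that if $g_1>g_2$ and $g_1'\le g_2'$, then $g_1\le g_2$ at all later times.

If $g_1'\le1$, then $g_2'\ge1$, since otherwise both groups shrink. The system is then in $S_2$, and we are done.

Otherwise $1<g_1'\le g_2'$. By invariance of $S_1$ we have $g_1>g_2>1$, so $1>\phi_1>\phi_2>0$. From (8), $\pi_1'\ge\pi_1$ and $\pi_2'\le\pi_2$, we get
$$\pi_1'\phi_1\le g_1'-1\le g_2'-1\le\pi_2'\phi_2\le\pi_2'\phi_1.$$
Hence $\pi_1'\le\pi_2'$. The system is then in $V_2$, and we are done.

For the examples, note that a constant rate $\pi_k\in(0,1)$ gives $g_k(t)-1\sim C_k\pi_k^t$. Here $C_k>0$ if $N_k$ is below its stationary size $\beta_k/(1-\pi_k)$, and $C_k<0$ if it is above.

*One change.* Take constant rates $\pi_1>\pi_2$ and start both groups below their stationary sizes. Choose $N_2(1)$ so small that $g_2(1)>g_1(1)$. Then $\rho$ first decreases and eventually increases.

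*Infinitely many changes.* Start both groups above their stationary sizes, with $\pi_1<\pi_2$. Keep the rates fixed until $g_1(t)>g_2(t)$, which must eventually happen. Then set $\pi_2(t+1)=\pi_1(t)/2$ and leave $\pi_1$ unchanged, as the condition permits. Both groups remain above their stationary sizes, and the order of the rates is reversed. Repeating this with the groups exchanged makes $\rho$ change direction infinitely often. ∎
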